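# Equivalent or Independent: A Dichotomy for Linear Classification and Ranking with Analytic Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Some classification algorithms always produce the same ranking as a ranking algorithm, as AdaBoost does with RankBoost. We ask which relationships survive when such an equivalence fails. The setting is unregularized linear scoring with analytic, strictly convex, monotone losses, and it includes pointwise, pairwise, push, listwise and hybrid objectives. Take finitely many such objectives, no two of which are equivalent. To any data set we can add examples of arbitrarily small total weight, and two features that vanish on the original data, so that each objective ranks the original data by a linear function chosen for it in advance.

For three large families we also determine exactly which outputs can occur together without added features. The only constraint is that the coefficient vectors lie in a common open halfspace. It follows that, up to rescaling, P-Classification is the only classification objective in our setting whose ranking ignores the misclassification cost. For logistic regression with two features, the AUC as a function of the cost can approximate any continuous $[0,1]$-valued function on a compact interval.

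**Keywords:** supervised classification, bipartite ranking, area under the curve, cost-sensitive learning, boosting, logistic regression

## 1. Introduction

Anyone who trains a linear scoring function must choose a loss, a relative cost for the two classes, and whether to train on examples, pairs or lists. It is useful to know which of these choices can affect the resulting ranked list, and by how much.

Some choices have no effect. Rudin and Schapire (2009) showed that AdaBoost minimizes RankBoost's objective. Ertekin and Rudin (2011) extended this to P-Classification and the P-Norm Push of Rudin (2009), and showed that a class cost does not change AdaBoost's ranking. These theorems do not require the linear model to be correct. The experiments of Ertekin and Rudin suggest that logistic regression has no such equivalence with its pairwise counterpart. They also suggest weaker relationships: precision improved as the exponent $p$ grew, and a hybrid of two objectives traded off their behavior. One may therefore hope for a graded theory, in which nearby objectives give similar rankings and a hybrid lies between its parents.

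We show that no such theory holds for all data sets. Within a broad class of analytic convex objectives, any finitely many that are pairwise inequivalent are *independent*: a single data set makes each of them produce its own arbitrarily prescribed ranking of all but an $\varepsilon$ fraction of the examples. This is so however many objectives there are, and however close they are to one another. The statement concerns the worst case. The exceptional examples have large norm, and we do not bound that norm.

Most earlier results connecting the two tasks are inequalities between excess losses (Kotłowski et al., 2011; Agarwal, 2014; Gao and Zhou, 2015; Mao et al., 2025). These contain an approximation error or a related gap, which can be large for a misspecified model. In the other direction there are examples. Rudin and Wang (2018) show that convex proxies for the AUC can disagree. Fithian and Hastie (2014) show that changing the class proportions can alter the slopes of a misspecified logistic model, although it moves only the intercept of a correct one (Prentice and Pyke, 1979). It is also known that a *single* convex learner can be misled by noise (Long and Servedio, 2010), or led to a chosen output by designed examples (Liu and Zhu, 2016). The new point here is that one set of examples controls all the learners separately, and that exact equivalence is the only obstruction. The statement is modeled on the arbitrariness theorems of Debreu (1974) in economics and Saari (1989) in voting theory.

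Section 2 defines the class of objectives, and Section 3 proves the general dichotomy, which uses two added features. Section 4 removes these features and gives an exact description for three families, one of which contains all the convex objectives studied by Ertekin and Rudin. Section 5 treats ranked lists, binary features, and the parameters $C$ and $p$.

## 2. Definitions

A *data set* $D$ with $d$ features is a pair $(P_+,P_-)$ of finitely supported probability distributions on $\mathbb R^d$, one for each label. We write $\mathbb E_+$ and $\mathbb E_-$ for the two averages, $x$ and $\tilde x$ for positive and negative instances, and
$$\Delta:=\mathbb E_+x-\mathbb E_-\tilde x.$$
We also list $D$ as examples $(x_t,y_t)$ with weights $w_t$ that sum to one in each class. Mixtures are formed class by class. The data set with both classes at the origin is denoted by $O$. Using sums in place of averages introduces factors given by the class sizes, which we regard as parameters of the objective.

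A data set is *regular* if, for every $\lambda\neq0$, some positive $x$ and negative $\tilde x$ satisfy $\lambda\cdot x<\lambda\cdot\tilde x$. This is the usual overlap condition that excludes minimizers at infinity. It says that the origin is interior to the convex hull of the differences $x-\tilde x$, so it survives adding examples or moving them slightly.

Scoring functions have the form $f(x)=\lambda\cdot x+b$. The AUC of $f$ is the probability that $f(x)>f(\tilde x)$ for independent $x\sim P_+$ and $\tilde x\sim P_-$.

An *objective* $\mathcal R$ is a function of the two class distributions of the scores $s_t=f(x_t)$. It is *admissible* if the following hold.

- **(A1)** For each list of labels, $\mathcal R$ is real analytic in the scores and weights, including where some weights are zero. Moreover $\partial\mathcal R/\partial s_t=w_t\,g(s_t,y_t)$. The function $g(s,y)$ may depend on the two score distributions, and is jointly analytic in $s\in\mathbb R$, the scores and the weights.
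- **(A2)** For fixed score distributions, $g(s,+1)<0<g(s,-1)$ and $\partial_s g(s,y)>0$.
- **(A3)** For positive weights, the Hessian of $\mathcal R$ in the scores is positive definite. Alternatively, $\mathcal R$ is unchanged by a common shift of the scores, and its Hessian is positive semidefinite with only the constants in its kernel. In the second case we set $b=0$.
- **(A4)** On every regular data set, the minimum over $f$ is attained.

**Examples.** Call $\ell:\mathbb R\to(0,\infty)$ a *loss* if it is analytic with $\ell'<0<\ell''$. The following objectives are admissible, as are their positive combinations:
$$\mathbb E_+\ell_+(f(x))+\mathbb E_-\ell_-(-f(\tilde x)), \tag{1}$$
$$\mathbb E_-\Big[\big(\mathbb E_+\ell(f(x)-f(\tilde x))\big)^p\Big],\qquad p\geq1, \tag{2}$$
$$\mathbb E\log\Big(1+\sum_{l=1}^k e^{f(\tilde x_l)-f(x)}\Big). \tag{3}$$
In (3), one positive and $k$ negatives are drawn independently. We call (1) a *classification objective*, and (2) with $p=1$ a *pairwise objective*.

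Conditions (A1) and (A2) follow by differentiation. For (A3), the Hessian of (1) is diagonal and positive. The second derivative of (2) or (3) in a direction $h$ is a sum of nonnegative terms, which all vanish only if $h(x)=h(\tilde x)$ for every positive-negative pair. For (A4), all terms are nonnegative, and by regularity some term tends to infinity along each ray in parameter space. The hinge and squared losses are not covered.

With $L(z):=\log(1+e^{-z})$, the *exponential-logistic family* consists of
$$\mathcal R^{PC}_{p,C}:=\mathbb E_+e^{-f(x)}+\frac Cp\,\mathbb E_-e^{pf(\tilde x)}\qquad(p,C>0),$$
$$\mathcal R^{PN}_{p}:=\mathbb E_-\Big[\big(\mathbb E_+e^{f(\tilde x)-f(x)}\big)^p\Big]\qquad(p\geq1),$$
$$\mathcal R^{L}_{\alpha,\gamma,\beta}:=\alpha\,\mathbb E_+L(f(x))+\gamma\,\mathbb E_-L(-f(\tilde x))+\beta\,\mathbb E_+\mathbb E_-L(f(x)-f(\tilde x)).$$
In the last line, either $\alpha,\gamma>0$ and $\beta\geq0$, or $\alpha=\gamma=0<\beta$. The first two lines are cost-sensitive P-Classification and the P-Norm Push, which give AdaBoost and RankBoost at $p=C=1$. The third contains cost-sensitive logistic regression, pairwise logistic ranking, and their hybrids.

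**Solutions and residuals.** On a regular data set, an admissible objective has a positive definite Hessian in its parameters, and hence a unique minimizer $f$. We call its coefficient vector $\lambda$ the *solution*. The *residual* is
$$r(x,y):=g(f(x),y),$$
where $g$ is taken at the score distributions of $f$. It is defined on all of $\mathbb R^d\times\{\pm1\}$. Stationarity gives
$$\mathbb E_+[r(x,+1)h(x)]+\mathbb E_-[r(\tilde x,-1)h(\tilde x)]=0\quad\text{for all affine }h. \tag{4}$$
For a shift-invariant objective, the case of constant $h$ follows from the invariance. We will use three further facts.

- **(F1)** Near a regular data set, the minimizer and the values of the residual are analytic in the positions and weights of the examples. This includes additional examples whose weight starts at zero. It follows from the implicit function theorem.
- **(F2)** Fix finitely many polynomials in the solutions of several objectives. If each is nonzero on some regular data set with $d$ features, then all are nonzero on some mixture of those data sets. Indeed, on the segment between two regular data sets, each polynomial is identically zero or has finitely many zeros by (F1). Now use induction.
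- **(F3)** Replacing each $x$ by $Ax$, with $A$ invertible, replaces $\lambda$ by $A^{-\top}\lambda$ and leaves the scores unchanged.

Two objectives are *equivalent* if, on every regular data set with any number of features, their solutions are positive multiples of each other. Thus they always order $\mathbb R^d$ in the same way. Minimizing $\mathcal R^{PC}_{p,C}$ over $b$ gives a constant multiple of
$$\Big[\big(\mathbb E_+e^{-\lambda\cdot x}\big)^p\;\mathbb E_-e^{p\lambda\cdot\tilde x}\Big]^{1/(p+1)}.$$
So, for fixed $p$, the objectives $\mathcal R^{PC}_{p,C}$ and $\mathcal R^{PN}_p$ all have the same solution. This is the equivalence of Ertekin and Rudin (2011).

## 3. Independence of Inequivalent Algorithms

Equivalent objectives can never be made to disagree. Our main result is the converse, in a strong form.

**Theorem 1** *(Inequivalent objectives can be controlled separately.)* *Let $\mathcal R_1,\dots,\mathcal R_m$, $m\geq2$, be admissible and pairwise inequivalent. Take any data set $D_0$ with $d$ features, any $v_1,\dots,v_m\in\mathbb R^d$, and any $\varepsilon\in(0,1)$. Give $D_0$ two more features that are identically zero. Then there is a data set $E$ with $d+2$ features such that*
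$$D=(1-\varepsilon)D_0+\varepsilon E$$
*is regular and, for every $j$, the coefficients of the original features in the solution of $\mathcal R_j$ on $D$ form a positive multiple of $v_j$. In particular, $\mathcal R_j$ ranks the examples of $D_0$ exactly as $x\mapsto v_j\cdot x$ does.*

Call a regular data set a *witness* for $\mathcal R_1,\dots,\mathcal R_m$ if $\Delta\neq0$ and the residuals $r_1,\dots,r_m$ are linearly independent functions. The proof has three parts. We first record a sign constraint that every objective obeys. We then show that any witness gives separate control of the objectives. Finally, we construct a witness with two features.

**Lemma 2** *(Every solution points toward the positive class.)* *For an admissible objective and a regular data set, $\lambda=0$ if $\Delta=0$, and $\lambda\cdot\Delta>0$ otherwise.*

**Proof** Taking $h=1$ in (4) gives $-\mathbb E_+r=\mathbb E_-r=:c$, and $c>0$ by (A2). If $\lambda=0$, then $r$ is constant on each class, and (4) gives $c\Delta=0$.

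If $\lambda\ne0$, regularity implies that $f$ is nonconstant on at least one class. Within each class, $r$ is a strictly increasing function of $f$. Both within-class covariances of $r$ and $f$ are therefore nonnegative, and at least one is positive. Taking $h=f$ in (4),
$$0=\mathbb E_+[rf]+\mathbb E_-[rf]>-c\,\mathbb E_+f+c\,\mathbb E_-f=-c\,\lambda\cdot\Delta.$$
These two cases prove the lemma. ∎

**Lemma 3** *(A witness gives control.)* *Suppose admissible objectives $\mathcal R_1,\dots,\mathcal R_m$ have a witness with $q$ features. Take $k\geq1$, any data set $D_0$ on $\mathbb R^q\times\mathbb R^k$, any $v_1,\dots,v_m\in\mathbb R^k$, and any $\varepsilon\in(0,1)$. Then for some $E$, the data set $(1-\varepsilon)D_0+\varepsilon E$ is regular and its solutions have the form*
$$\lambda_j=(\tau_j,\ \tau_{j,1}v_j),\qquad \tau_j\in\mathbb R^q,\quad\tau_{j,1}>0.$$

**Proof** Step 1 is to move most of the witness's weight to the origin. Let $B$ be the witness. By linear independence, there are labeled points $(\xi_l,y_l)$, $l=1,\dots,m$, with
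$$\det\big[r_j(\xi_l,y_l)\big]_{j,l}\neq0. \tag{5}$$
By (F1), we can add these points to $B$ with small positive weights while keeping (5) and $\Delta\neq0$. By (F3), we may then assume $\Delta=e_1$.

On $B_\eta:=(1-\eta)O+\eta B$, the determinant in (5) is analytic in $\eta\in(0,1]$ and nonzero at $\eta=1$. Fix $\eta\in(0,\varepsilon)$ where it is nonzero, and let $r_j$ now denote the residuals on $B_\eta$. The mean difference of $B_\eta$ is $\eta e_1$. By Lemma 2, each solution on $B_\eta$ has a positive first coordinate.

Step 2 is to introduce the other $k$ features. Write instances as $(\xi,z)$ and solutions as $(\tau_j,\theta_j)$. Split each example $(\xi,y)$ of $B$ into $2k$ examples of equal weight, with $z=\pm e_1,\dots,\pm e_k$. Given $U=(u_1,\dots,u_m)\in(\mathbb R^k)^m$, add $u_l$ to the $z$ coordinate of every copy of $(\xi_l,y_l)$. Call the result $E_U$. Set
$$T_\delta(\xi,z):=(\delta^2\xi,\delta z),\qquad D(U,\delta):=(1-\eta)\,T_\delta D_0+\eta E_U,$$
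and note that $T_0D_0=O$.

The data set $D(0,0)$ is regular. For a direction $(\tau,\theta)$ with $\tau\neq0$, use the regularity of $B$ and copies with equal $z$. For $\tau=0$, use copies with opposite $z$. The data set is also invariant under $z\mapsto-z$, so uniqueness gives $\theta_j=0$. The remaining parameters and the residuals are therefore those of $B_\eta$. By (F1), the map
$$\Theta(U,\delta):=\big(\theta_j/\tau_{j,1}\big)_{j=1}^m\in(\mathbb R^k)^m$$
is analytic near $(0,0)$, and $\Theta(0,0)=0$.

Step 3 is to show that $\partial_U\Theta(0,0)$ is invertible. Keep $\delta=0$. When $\theta=0$, all copies of an example have the same score, and their terms $\pm e_a$ cancel in the gradient. Thus, for all $(\tau,b)$,
$$\nabla_\theta\mathcal R_j\big|_{\theta=0}=\eta\sum_{l=1}^m w_l\,g_j(\tau\cdot\xi_l+b,y_l)\,u_l,$$
where $w_l>0$ is the weight of $(\xi_l,y_l)$ in $B$. This vanishes identically when $U=0$, so the mixed second derivatives in $\theta$ and $(\tau,b)$ vanish there. Differentiating the stationarity equation at $U=0$ gives
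$$H_j\,d\theta_j=-\eta\sum_{l=1}^m w_l\,r_j(\xi_l,y_l)\,du_l, \tag{6}$$
where $H_j$ is the positive definite $\theta$-block of the Hessian. By (5), the map $dU\mapsto(d\theta_j)_j$ is invertible. Since $\theta_j=0$ at the base point, we have $d\Theta_j=d\theta_j/\tau_{j,1}$. Hence $\partial_U\Theta(0,0)$ is invertible.

Step 4 is to solve for $U$ and rescale. By the implicit function theorem, for small $\delta>0$ there is a small $U$ with
$$\Theta(U,\delta)=\delta\,(v_1,\dots,v_m).$$
For these values $D(U,\delta)$ is regular and every $\tau_{j,1}$ is positive. Apply $T_\delta^{-1}$ to all examples. This gives the data set $(1-\eta)D_0+\eta\,T_\delta^{-1}E_U$, whose solutions, by (F3), are
$$(\delta^2\tau_j,\ \delta\theta_j)=\delta^2(\tau_j,\ \tau_{j,1}v_j).$$
Because $\eta<\varepsilon$, this data set can be written as $(1-\varepsilon)D_0+\varepsilon E$. ∎

**Proof of Theorem 1** By Lemma 3 with $q=2$ and $k=d$, it suffices to find a witness with two features.

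Fix $i\neq j$. On some regular data set, $\lambda_i$ and $\lambda_j$ are not positive multiples of each other. By Lemma 2 they are then linearly independent. Map that data set to the plane by $x\mapsto(\lambda_i\cdot x,\lambda_j\cdot x)$. The image is regular. Its affine functions form a subclass of the original ones that still contains both minimizers, so the two solutions become $e_1$ and $e_2$.

Applying (F2) to the determinants $\det(\lambda_i,\lambda_j)$ gives one regular planar data set on which the $m$ solutions are pairwise linearly independent. By Lemma 2 it has $\Delta\ne0$.

We show that its residuals are independent, using the standard differentiation argument for ridge functions (see Diaconis and Shahshahani, 1984). Write $r_j(x,+1)=\phi_j(\lambda_j\cdot x)$, and suppose
$$\sum_jc_j\phi_j(\lambda_j\cdot x)=0\quad\text{on }\mathbb R^2.$$
Choose nonzero vectors $n_i\perp\lambda_i$. Fix $j$, and differentiate once along each $n_i$ with $i\ne j$. Only the $j$th term survives:
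$$c_j\prod_{i\neq j}(\lambda_j\cdot n_i)\ \phi_j^{(m-1)}\equiv0.$$
The product is nonzero. By (A2), $\phi_j$ is negative and strictly increasing on $\mathbb R$, so it is not a polynomial. Hence $c_j=0$. ∎

## 4. An Exact Description Without Added Features

By Lemma 2, nonzero solutions lie in a common open halfspace, so Theorem 1 would be false with no added features. For three families, this is the only restriction.

**Theorem 4** *(The halfspace is the only constraint.)* *Let $\mathcal R_1,\dots,\mathcal R_m$ be pairwise inequivalent. Suppose that they are (a) all classification objectives, (b) all pairwise objectives, or (c) all in the exponential-logistic family. For $d\geq2$ and nonzero $u_1,\dots,u_m\in\mathbb R^d$, the following are equivalent.*

1. *On some regular data set with $d$ features, each solution $\lambda_j$ is a positive multiple of $u_j$.*
2. *Some $a\in\mathbb R^d$ satisfies $a\cdot u_j>0$ for all $j$.*
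3. *For every data set $D_0$ with $d$ features and every $\varepsilon\in(0,1)$, some data set of the form $(1-\varepsilon)D_0+\varepsilon E$ has the property in statement 1.*

We now need a witness with *one* feature. All solutions are then parallel, and the ridge function argument is unavailable. Instead we make the slopes move at different rates as the data vary.

For a classification objective, $g$ does not depend on the data. Call two classification objectives $\mathcal R_i$ and $\mathcal R_j$ *similar* if there are $a,c>0$ and $s_0\in\mathbb R$ with
$$g_j(as+s_0,y)=c\,g_i(s,y)\quad\text{for all }s,y. \tag{7}$$
Then $\mathcal R_j(af+s_0)=ac\,\mathcal R_i(f)+\text{const}$, so similar objectives are equivalent.

**Lemma 5** *Any finitely many pairwise dissimilar classification objectives have a witness with one feature. So do any finitely many pairwise objectives, no two of which are equivalent.*

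The proof has three steps: 1) fixing the intercepts with a heavy weight at the origin, 2) finding a path of data sets along which the slopes have distinct logarithmic derivatives, and 3) showing that a linear relation along this path would force a loss to be a polynomial. The third step uses Wronskians of high powers, a device familiar from Waring's problem for polynomials (Newman and Slater, 1979).

**Proof** We begin with classification objectives. For step 1, let $b_j^0$ be the best constant score for $\mathcal R_j$, so that $g_j(b_j^0,+1)+g_j(b_j^0,-1)=0$. Let $E$ be a data set on $\mathbb R$ that contains both labels at both points $\pm1$ and has $\Delta>0$. Let $\sigma_j$ minimize $\tau\mapsto\mathcal R_j(b_j^0+\tau x)$ on $E$. This function is coercive and has a positive second derivative. Its derivative at zero is $-g_j(b_j^0,-1)\Delta<0$, so $\sigma_j>0$. Put
$$\rho_j(x,y):=g_j(b_j^0+\sigma_jx,y).$$

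On $(1-\eta)O+\eta E$, the stationarity equations are
$$(1-\eta)\big[g_j(b,+1)+g_j(b,-1)\big]+\eta\sum_t w_t\,g_j(b+\tau x_t,y_t)=0,$$
$$\sum_t w_t\,x_t\,g_j(b+\tau x_t,y_t)=0,$$
with sums over $E$. At $\eta=0$ they are solved by $(b_j^0,\sigma_j)$, and their Jacobian is triangular with positive diagonal. Thus $r_j\to\rho_j$ pointwise as $\eta\to0$. Linear independence is certified by a determinant such as (5). It therefore suffices to find $E$ for which the functions $\rho_j(\cdot,+1)$ are independent.

For step 2, fix one such data set $E_0$. Let $F$ have one positive example at $\xi$ and one negative example at $\tilde\xi$, and set $E_t=(1-t)E_0+tF$. The slopes $\sigma_j(t)$ are analytic for small $t$. Put $\kappa_j(t):=\sigma_j'(t)/\sigma_j(t)$. Differentiating the equation for $\sigma_j$ gives
$$\kappa_j(0)=-\frac{\xi\,\rho_j(\xi,+1)+\tilde\xi\,\rho_j(\tilde\xi,-1)}{H_j\,\sigma_j(0)},$$
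where $\rho_j$ and the second derivative $H_j>0$ are computed on $E_0$.

Suppose that $\kappa_i(0)=\kappa_j(0)$ for all $(\xi,\tilde\xi)$, with $i\ne j$. Setting $\tilde\xi=0$, and then $\xi=0$, shows that $\rho_i$ is a positive multiple of $\rho_j$. This is a relation of the form (7), which is excluded. The differences $\kappa_i(0)-\kappa_j(0)$ are thus nonzero analytic functions of $(\xi,\tilde\xi)$, and we fix a point where none of them vanishes. On some interval $0<t<t_0$, the numbers $\kappa_j(t)$ are distinct and $E_t$ has $\Delta>0$.

For step 3, suppose that the functions $\rho_j(\cdot,+1)$ are dependent for every $t$ in this interval. Choose a value of $t$ at which their rank is largest. A subfamily that is a basis there remains a basis nearby. Cramer's rule expresses another member in this basis with coefficients analytic in $t$. After discarding coefficients that vanish identically and shrinking the interval, we obtain
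$$\sum_{j\in J}c_j(t)\,g_j\big(b_j^0+\sigma_j(t)x,+1\big)=0\quad\text{for all }x,$$
where $J\neq\emptyset$ and the $c_j$ are analytic and nowhere zero.

Let $a_{j,n}$ be the $n$th Taylor coefficient of $g_j(\cdot,+1)$ at $b_j^0$. It does not depend on $t$. Comparing powers of $x$ gives
$$\sum_{j\in J}a_{j,n}\,c_j(t)\,\sigma_j(t)^n=0\quad\text{for all }n. \tag{8}$$
At a fixed $t$, as $n\to\infty$, the $i$th derivative of $c_j\sigma_j^n$ equals
$$c_j\sigma_j^n\,n^i\big(\kappa_j^i+O(1/n)\big).$$
After removing nonzero row and column factors, the Wronskian of the functions $c_j\sigma_j^n$, $j\in J$, therefore converges to the Vandermonde determinant of the $\kappa_j$. That determinant is nonzero. So for all large $n$ these functions are independent, and (8) forces $a_{j,n}=0$ for $j\in J$. By analyticity $g_j(\cdot,+1)$ is a polynomial, contradicting (A2). This proves the first assertion.

Now consider a pairwise objective with loss $\ell$. On $(1-\eta)O+\eta E$ it equals
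$$(1-\eta)^2\ell(0)+\eta(1-\eta)\big[\mathbb E_+\ell(\tau x)+\mathbb E_-\ell(-\tau\tilde x)\big]+\eta^2\,\mathbb E_+\mathbb E_-\ell(\tau(x-\tilde x)),$$
with averages over $E$. Associate with it the classification objective $\ell_+=\ell_-=\ell$, for which $b^0=0$. Divide the stationarity equation by $\eta$ and apply the implicit function theorem at $\eta=0$. The slope tends to the slope $\sigma$ of the associated objective, and the residual on positives tends to $\ell'(\sigma x)=\rho(x,+1)$.

It remains to check that the associated objectives are pairwise dissimilar, for then steps 2 and 3 apply. If two satisfy (7), then setting $s=0$ gives $\ell_j'(s_0)=\ell_j'(-s_0)$, so $s_0=0$. Hence $\ell_j(as)=ac\,\ell_i(s)+\text{const}$, and the two pairwise objectives are equivalent. ∎

This argument cannot separate logistic regression from its pairwise counterpart, since the two have the same limit as $\eta\to0$. For them we use the complex poles of the logistic function.

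**Lemma 6** *Take finitely many members of the exponential-logistic family. Suppose the exponential members have distinct values of $p$, and no two logistic members have proportional triples $(\alpha,\gamma,\beta)$. Then there is a witness with one feature for these objectives, once each $\mathcal R^{PN}_p$ is replaced by the equivalent $\mathcal R^{PC}_{p,1}$.*

**Proof** We work with regular data sets on $\mathbb R$ with $\Delta>0$. This class is closed under mixing, and all slopes $\tau$ are positive by Lemma 2. We first separate the slopes within each type.

On the data set supported on $\{0,1\}$ with $P_+(1)=2/3$ and $P_-(1)=1/3$, the slope of $\mathcal R^{PC}_{p,C}$ is $(\log4)/(1+p)$. These values are distinct.

Next, suppose that two logistic members have the same slope on every data set of the class. Fix a data set with at least three distinct negative instances. Put $S(z):=1/(1+e^z)$, and write the minimizer of one member as $\tau(x-x^*)$. Replace $P_+$ by $(1-t)P_++t\delta_x$ and differentiate the stationarity equations at $t=0$. As a function of $x$,
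$$\frac{d\tau}{dt}=h\Big[\alpha\,(x-\bar x)\,S(\tau(x-x^*))+\beta\,\mathbb E_-\big[(x-\tilde x)\,S(\tau(x-\tilde x))\big]\Big]+\text{const}. \tag{9}$$
Here $h>0$ is the $(\tau,\tau)$ entry of the inverse Hessian, and $\bar x$ is a real constant coming from its $(\tau,b)$ entry. The first term is absent when $\alpha=0$.

The right side of (9) extends meromorphically to complex $x$. For real $\xi$, the function $S(\tau(x-\xi))$ has a simple pole at $\xi+\mathrm i\pi/\tau$ with residue $-1/\tau$. So the residue of (9) at that point has imaginary part $-\pi\tau^{-2}h\,M(\{\xi\})$, where
$$M:=\alpha\,\delta_{x^*}+\beta P_-.$$
Use hats for the second member. Both members have the same $\tau$ and the same function (9), so $hM=\hat h\hat M$. Evaluating at a negative instance different from $x^*$ and $\hat x^*$ gives $h\beta=\hat h\hat\beta$. Comparing total masses then gives $h\alpha=\hat h\hat\alpha$.

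If we perturb $P_-$ instead, (9) holds with $\alpha$, $P_-$ and $S$ replaced by $\gamma$, $P_+$ and $S-1$, and with the same $h$. Comparing total masses now gives $h(\gamma+\beta)=\hat h(\hat\gamma+\hat\beta)$. The triples are therefore proportional, a contradiction.

By (F2), there is one data set in the class on which the logistic members have distinct slopes and the exponential members have distinct slopes. Their residuals on positives have the forms
$$-\int S(\tau(x-\xi))\,dM(\xi)\qquad\text{and}\qquad-e^{-b-\tau x},$$
respectively, where each $M$ is a nonzero positive measure with finite support.

Consider a linear relation among these functions. If it involves a logistic member, take the one with the largest slope $\tau$. That member has a pole at height $\pi/\tau$, where all other members of the relation are holomorphic. This is impossible. The relation thus involves only exponentials with distinct slopes, and is trivial. ∎

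**Proof of Theorem 4** Statement 3 implies statement 1, and statement 1 implies statement 2 by Lemma 2, with $a=\Delta$.

Assume statement 2. By (F3), we may choose coordinates in which each $u_j$ is a positive multiple of some $(1,v_j)$. Replacing an objective by an equivalent one does not affect the claim. Pairwise inequivalence implies the hypothesis of Lemma 5 in cases (a) and (b), and that of Lemma 6 in case (c). So there is a witness with one feature, and Lemma 3 with $q=1$ gives statement 3. ∎

The same lemmas identify the equivalences. Two objectives that have a witness can be given nonparallel solutions by Lemma 3. Hence **two classification objectives are equivalent exactly when they are similar**. Likewise, two members of the exponential-logistic family are equivalent exactly when both are exponential with the same $p$, or both are logistic with proportional triples.

In particular, logistic regression, pairwise logistic ranking and any finite number of their hybrids can be pointed in arbitrary directions within a halfspace. A hybrid need not lie between its parents, even when the parents agree with each other.

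## 5. Consequences for Ranking Performance

We now translate control of coefficients into control of ranked lists. For any scoring function, the AUC on $(1-\varepsilon)D_0+\varepsilon E$ differs from the AUC on $D_0$ by at most $2\varepsilon$.

### 5.1 Arbitrary Ranked Lists with Binary Features

The equivalences of Ertekin and Rudin were stated for features in $\{-1,1\}$. Independence also holds in that setting, if the number of features is allowed to grow. The encoding below is in the spirit of the binary construction of Long and Servedio (2010).

**Corollary 7** *(Any rankings can occur together.)* *Let $\mathcal R_1,\dots,\mathcal R_m$, $m\geq 2$, be admissible and pairwise inequivalent. Take a finite set of labeled items containing both labels, any $m$ strict orderings of it, and a rational $\varepsilon\in(0,1)$. There is a regular data set with features in $\{-1,1\}$ and rational weights such that:*

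- *each item is represented by a group of examples with its label, and within each class the groups share weight $1-\varepsilon$ equally;*
- *for each $j$, the minimizer of $\mathcal R_j$ is constant on each group and ranks the groups in the $j$th order.*

**Proof** Represent the items in $\mathbb Z^m$, with coordinate $j$ increasing in the $j$th order, and weight them uniformly within each class. Apply Theorem 1 with $v_j=e_j$. The resulting inequalities between scores are strict, so by (F1) we may make the positions and weights of $E$ rational. Rescale so that all coordinates are even integers of absolute value less than an even integer $N$.

Replace each feature by a block of $N$ features in $\{-1,1\}$. Spread the weight of each example uniformly over the sign vectors whose block sums equal its coordinates. The new data set is invariant under permutations within blocks.

To check regularity, suppose $\lambda\cdot(x-\tilde x)\geq0$ for all positive-negative pairs. The average $\bar\lambda$ of $\lambda$ over these permutations has the same property, so $\bar\lambda=0$ by regularity of the original data set. The mean of $\lambda\cdot(x-\tilde x)$ is then zero, so $\lambda\cdot x$ is constant on the data. Every block contains both signs, and exchanging two entries shows that $\lambda$ is constant within blocks. Thus $\lambda=\bar\lambda=0$.

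By symmetry and uniqueness, each solution is constant within blocks. It therefore gives the same scores as on the original data set. ∎

Rational weights can be realized by repeating examples, so the construction needs no example weights.

### 5.2 Effect of the Cost $C$

Given losses $\ell_+$ and $\ell_-$, define
$$\mathcal R_C:=\mathbb E_+\ell_+(f(x))+C\,\mathbb E_-\ell_-(-f(\tilde x)).$$

**Theorem 8** *(A zero-one law for class costs.)* *Exactly one of the following holds.*

1. *$\mathcal R_1$ is similar to $\mathcal R^{PC}_{p,1}$ for some $p>0$, and on regular data sets the ranking never depends on $C$.*
2. *There is $Q\geq1$ such that $\mathcal R_C$ and $\mathcal R_{C'}$ are equivalent exactly when $C/C'$ is an integer power of $Q$. For any other pair $C,C'$ and any $\varepsilon>0$, there is a regular data set with two features on which $\mathcal R_C$ has AUC at least $1-\varepsilon$ and $\mathcal R_{C'}$ has AUC at most $\varepsilon$.*

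**Proof** Let $g$ belong to $\mathcal R_1$. By Section 4, the two objectives are equivalent exactly when, for some $a,c>0$ and $s_0\in\mathbb R$,
$$g(as+s_0,+1)=c\,g(s,+1),\qquad C'g(as+s_0,-1)=c\,C\,g(s,-1)$$
for all $s$. If $s\mapsto as+s_0$ has a fixed point, evaluating there gives $c=1$ and $C=C'$. So we need only consider $a=1$.

Let $\Gamma$ be the group of common periods of the two functions $\partial_s\log|g(s,\pm1)|$, and put
$$\Lambda(s):=\log g(s,-1)-\log|g(s,+1)|.$$
With $a=1$, the equations hold for some $c$ exactly when $s_0\in\Gamma$ and $\log(C/C')=\Lambda(s_0)-\Lambda(0)$. The map $s_0\mapsto\Lambda(s_0)-\Lambda(0)$ is additive on $\Gamma$, and is strictly increasing by (A2).

The group $\Gamma$ is closed. If $\Gamma=\mathbb R$, then $g(s,+1)=-A_+e^{-a_+s}$ and $g(s,-1)=A_-e^{a_-s}$, and all four constants are positive by (A2). Every $\mathcal R_C$ is then similar to $\mathcal R^{PC}_{p,1}$ with $p=a_-/a_+$. This is the first case.

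Otherwise $\Gamma=s_1\mathbb Z$ for some $s_1\geq0$, and we take $Q=e^{\Lambda(s_1)-\Lambda(0)}$. For an inequivalent pair, let $D_0$ have one positive at $(0,1)$ and one negative at the origin. Apply Theorem 4 with targets $(1,1)$ and $(1,-1)$ and with added weight at most $\varepsilon/2$. ∎

For logistic regression, $Q=1$ by Lemma 6. Any change of cost, however small, can therefore take its AUC from nearly one to nearly zero.

### 5.3 Tuning Curves for $C$ and $p$

So far we have controlled finitely many objectives. For the two usual tuning parameters, a whole interval of values can be controlled at once.

**Theorem 9** *(Every continuous tuning curve can be approximated.)* *Let $\Omega\subset(0,\infty)$ be a compact interval, let $A:\Omega\to[0,1]$ be continuous, and let $\varepsilon>0$. There is a regular data set with two features on which the AUC of cost-sensitive logistic regression $\mathcal R^L_{1,C,0}$ is within $\varepsilon$ of $A(C)$ for every $C\in\Omega$. There is also one on which the AUC of $\mathcal R^{PC}_{p,1}$ is within $\varepsilon$ of $A(p)$ for every $p\in\Omega$.*

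The proof follows that of Lemma 3, with density in the space of continuous functions replacing linear independence.

**Proof** Write $\omega$ for the parameter, and fix $\eta\in(0,1)$ with $5\eta\leq\varepsilon$. Let $B$ be supported on $\{0,1\}$ with $P_+(1)=2/3$ and $P_-(1)=1/3$. Let $f_0$ be the affine function that equals the log-ratio of positive to negative weight in $(1-\eta)O+\eta B$ at both support points. Its slope is positive. On that data set, minimizing separately at the two points gives
$$f_C=f_0-\log C,\qquad r_C(\xi,+1)=-\frac{C}{C+e^{f_0(\xi)}}$$
for logistic regression, and
$$f_p=\frac{f_0}{1+p},\qquad r_p(\xi,+1)=-e^{-f_0(\xi)/(1+p)}$$
for P-Classification.

Let $V$ be the span of the functions $\omega\mapsto r_\omega(\xi,+1)$, $\xi\in\mathbb R$. In the first case, differentiating $C/(C+z)$ at $z=1$ shows that the uniform closure of $V$ contains $C/(C+1)$ times every polynomial in $1/(C+1)$. In the second case, $V$ is an algebra that contains the constants and separates points. In both cases $V$ is dense in the continuous functions on $\Omega$, by the Stone–Weierstrass theorem.

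Choose an integer $N\geq1/\eta$. Let $D_0$ have one negative at the origin and equally weighted positives at $\big(-(i-\tfrac12)/N,\,1\big)$, $i=1,\dots,N$. For $a\in[0,1]$ and any real $a'$, the AUC on $D_0$ of the direction $(1,a')$ is within $|a'-a|+\eta$ of $a$.

Form $E_0$ from $B$ by splitting each example into two copies with second feature $\pm1$. Let $F$ have one negative at the origin and equally weighted positives at points $(\xi_l,u_l)$, $l=1,\dots,n$, still to be chosen. With $T_\delta$ as in Lemma 3, let $(\tau_\omega(\delta),\theta_\omega(\delta))$ be the solution on
$$(1-\eta)\,T_\delta D_0+\eta\big[(1-\delta)E_0+\delta F\big].$$
By symmetry, $\theta_\omega(0)=0$. The calculation that gave (6) now gives
$$H_\omega\,\theta_\omega'(0)=-(1-\eta)\,r_\omega(0,+1)-\frac\eta n\sum_{l=1}^n u_l\,r_\omega(\xi_l,+1).$$
Here $H_\omega$ and $\tau_\omega(0)$ are positive, continuous in $\omega$, and independent of $F$. As $F$ varies, the right side ranges over all of $V$. We can therefore choose $F$ so that $\theta_\omega'(0)/\tau_\omega(0)$ is within $\eta$ of $A(\omega)$ throughout $\Omega$.

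By the implicit function theorem, the solution is jointly analytic in $(\omega,\delta)$. Since $\Omega$ is compact, for small $\delta>0$ we have $\tau_\omega(\delta)>0$, and
$$a'(\omega):=\frac{\theta_\omega(\delta)}{\delta\,\tau_\omega(\delta)}$$
is within $2\eta$ of $A(\omega)$, for every $\omega\in\Omega$. After applying $T_\delta^{-1}$ to the data, the solution has direction $(1,a'(\omega))$, and $D_0$ has weight $1-\eta$. The AUC is within $3\eta$ of $A(\omega)$ on $D_0$, and within $5\eta$ on the whole data set. ∎

For $p\geq1$, the second assertion also holds for the P-Norm Push, which has the same solution. Thus any regularity observed when tuning these parameters depends on properties of the data.

## 6. Conclusion

For linear scoring with admissible objectives, we proved a dichotomy. Equivalent objectives always give the same ranking, while any finitely many inequivalent ones can be given arbitrary, separate rankings of almost all the data. For classification objectives, pairwise objectives, and the exponential-logistic family, the directions that can occur together are exactly those in a common open halfspace. The exponential losses behind the known equivalences are also the only ones in our class of classification objectives that make the class cost irrelevant.

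Several questions remain. We do not know whether the halfspace description holds for all admissible objectives, for which Theorem 1 uses two added features. The hinge loss would require a different argument. It would also be useful to determine how far two inequivalent algorithms can disagree when the leverage of each example is bounded.
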